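\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\textsf N}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\Fc}{F_{\rm cell}}
\newcommand{\Ft}{F_{\rm tree}}

\title{Each Repulsive Edge Costs a Factor of $\epsilon^{-1/2}$\\ in Approximating the Global Bethe Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an associative binary pairwise Markov random field of bounded degree, the minimum of the Bethe free energy can be found to within $\epsilon$ by giving each pseudo-marginal a mesh of order $\epsilon^{-1/2}$ points and applying graph cuts. If $k$ edges are repulsive, one can enumerate the mesh points at one end of each, which multiplies the run time by order $\epsilon^{-k/2}$. We prove that this cost is necessary. Under the Strong Exponential Time Hypothesis, for every fixed $k\ge1$ and $\delta>0$, no algorithm runs in time $\epsilon^{-k/2+\delta}$ times a polynomial in the size of the model, whereas $\epsilon^{-k/2-1-o(1)}$ is attainable. The lower bound holds with no external field, maximum degree $4$ and bounded weights. Under the weaker Exponential Time Hypothesis, a fully polynomial approximation scheme exists for every fixed number of repulsive edges but for no unbounded number, however slowly it grows.
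\end{abstract}

\section{Introduction}

Inference in a Markov random field (MRF) usually means one of two tasks: finding the most probable (MAP) configuration, or computing marginals and the partition function. Both are intractable in general. For binary pairwise models whose edges are all associative, MAP inference reduces to a minimum cut \cite{GPS89}. This reduction tolerates a few exceptions. If $k$ edges are repulsive, conditioning on one end of each leaves $2^k$ minimum cut problems.

For marginal inference a standard surrogate is the Bethe free energy $F$, whose stationary points are the fixed points of loopy belief propagation \cite{YFW05}. Since $F$ is not convex, belief propagation can miss its global minimum. Weller and Jebara \cite{WJ13} showed how to approximate that minimum to within $\epsilon$ in polynomial time for associative models of maximum degree $O(\log n)$. They confine the stationary points to a box and bound the second derivatives on it. A mesh with order $\epsilon^{-1/2}$ points per variable then contains a nearly optimal point, which graph cuts can find. Their box is valid for edges of either sign, so conditioning is again available. Now, however, each conditioned variable has order $\epsilon^{-1/2}$ values instead of two.

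It is natural to suspect that the resulting factor of $\epsilon^{-k/2}$ is wasteful. The underlying variables are binary and $F$ is analytic on the box. One might hope to pay a constant or a power of $\log(1/\epsilon)$ for each repulsive edge, or at least to thin the mesh by using higher derivatives. We show that any of these would give unexpectedly fast algorithms for satisfiability.

\subsection{Contribution}

Let $\alpha_k$ be the best exponent of $1/\epsilon$ for models with bounded degree, bounded parameters and at most $k$ repulsive edges, allowing any polynomial dependence on the size of the model. Under the Strong Exponential Time Hypothesis (SETH) we prove that for every $k\ge1$,
$$\frac k2\;\le\;\alpha_k\;\le\;\frac k2+1 .$$
The upper bound is a simple consequence of \cite{WJ13}. Our contribution is the lower bound (Theorems \ref{thm:red} and \ref{thm:main}), which applies to all algorithms, whether or not they use a mesh. Under the Exponential Time Hypothesis (ETH) alone, it shows that the approximation scheme cannot be extended to any unbounded number of repulsive edges (Theorem \ref{thm:nofptas}).

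The idea is to make one repulsive edge do the work of almost $\frac12\log_2(1/\epsilon)$ negations. An associative model can score any formula if each variable is supplied together with its complement. We therefore place a number on each side of the repulsive edge, written in digits of geometrically decreasing influence, and arrange that the free energy is lowest when the two numbers are complementary in every digit.

Reaching the constant $\frac12$ requires three things. First, each digit wastes some precision, so we use a large base. Second, we cannot afford inputs so weak that the edge responds linearly. We instead cancel its response up to an arbitrary fixed order, and prove that associative edges suffice to do so. Third, the gadgets which store the digits must not interfere with one another, which we obtain from an exponential decay bound on the location of the optimum.

\subsection{Related work}

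Welling and Teh \cite{WT01} wrote $F$ in terms of singleton pseudo-marginals, and Kor\v{c} et al.\ \cite{KKL12} proposed discretizing them. Shin \cite{Shin12} finds approximately stationary points of sparse models with edges of either sign. Weller and Jebara \cite{WJ14} removed the degree restriction of \cite{WJ13} and reduced the general case to multi-label MAP inference, with no polynomial time guarantee in that case. For associative models whose fields all have the same sign, Koehler \cite{Koe19} obtained run time polynomial in $n$ and $\log(1/\epsilon)$. Lower bounds for the mean field and true free energies appear in \cite{JKM18,JKR19}. These come from problems such as maximum cut and use a growing number of repulsive edges.

The closest analogue of our setting is quadratic programming with $k$ negative eigenvalues. There Vavasis \cite{Vav92} gave a mesh algorithm with the same factor $\epsilon^{-k/2}$, and one negative eigenvalue already makes exact optimization NP-hard \cite{PV91}. Similarly, a minimum cut can change exponentially often as one parameter varies \cite{Car83}, and parametric flows can encode NP-hard problems \cite{DS15}. These results do not determine the exponent of $1/\epsilon$, and they concern piecewise linear or quadratic objectives with freely chosen constraints or capacities.

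Several of our ingredients are borrowed. Gadgets with two phases stand in for binary variables in hardness proofs for counting \cite{Sly10}. Pairing variables with their complements underlies roof duality \cite{HHS84}. We use the threshold encoding of labels \cite{SF06}, standard reductions of higher order terms \cite{BM85,FD05,Ish11}, and the usual division of a formula's variables into $k$ blocks \cite{PW10}.

\section{Preliminaries \& Notation}

We follow the notation of \cite{WJ13}. A model on a graph $(\cv,\ce)$ with $n$ vertices gives $x\in\{0,1\}^n$ probability proportional to $\exp(\sum_i\theta_ix_i+\sum_{(i,j)\in\ce}W_{ij}x_ix_j)$. An edge is \emph{associative} if $W_{ij}>0$ and \emph{repulsive} if $W_{ij}<0$. Vertex $i$ has neighbors $\N(i)$ and degree $z_i$. With $S$ denoting entropy, the Bethe free energy of $q\in[0,1]^n$ is
$$F(q)=\sum_{(i,j)\in\ce}\min_{\mu_{ij}}\big(-W_{ij}\mu_{ij}(1,1)-S(\mu_{ij})\big)+\sum_{i\in\cv}\big(-\theta_iq_i+(z_i-1)S(q_i)\big),$$
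where $\mu_{ij}$ ranges over distributions on $\{0,1\}^2$ with means $q_i,q_j$.

Fix any constants $\Delta\ge4$ and $W^*\ge8$. Let $\cm_k$ be the class of models with rational parameters, degrees at most $\Delta$, all $|W_{ij}|,|\theta_i|\le W^*$, and at most $k$ repulsive edges. The task is to output a number within $\epsilon\in(0,1)$ of $\min F$. Define $\alpha_k$ as the infimum of those $\alpha$ for which this can be done on $\cm_k$ in time $\epsilon^{-\alpha}$ times a polynomial in the input length. Since $F$ is easy to evaluate, lower bounds also apply to finding a nearly optimal $q$.

Let $\lambda_\ell$ be the infimum of those $\lambda$ for which $\ell$-SAT on $M$ variables can be solved in time $O(2^{\lambda M})$, and let $\lambda_\infty=\sup_\ell\lambda_\ell$. ETH states that $\lambda_3>0$, and SETH that $\lambda_\infty=1$ \cite{IP01}.

\subsection{Unbiased models}

Our hard models are \emph{unbiased}, meaning that $\theta_i=-\frac12\sum_{j\in\N(i)}W_{ij}$. In terms of spins $\sigma_i=2x_i-1$, they are Ising models with \emph{couplings} $J_{ij}=W_{ij}/4$ and no field. Put $m_i=2q_i-1$, and let $h(m)$ be minus the entropy of a spin with mean $m$. Then
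\begin{equation}\label{eq:F}
F=\sum_{(i,j)\in\ce}J_{ij}+\sum_{i\in\cv}h(m_i)+\sum_{(i,j)\in\ce}I_{J_{ij}}(m_i,m_j),\qquad
I_J(m,m')=\min_\mu\big(\mathrm{MI}(\mu)-J\,\mathbb E_\mu[\sigma\sigma']\big),
\end{equation}
where $\mu$ has means $m,m'$ and MI is mutual information. From the definition,
\begin{equation}\label{eq:I}
I_0=0,\qquad |I_J-I_{J'}|\le|J-J'|,\qquad I_J(m,m')=I_J(m',m)=I_{-J}(-m,m').
\end{equation}
The function $I_J(m,m')+h(m)+h(m')$ is the Legendre transform of $(u,u')\mapsto\log\sum_{\sigma,\sigma'} e^{J\sigma\sigma'+u\sigma+u'\sigma'}$. Its gradient is therefore the pair of fields $(u,u')$ which produces the means $(m,m')$. The function $I$ is continuous for $m,m'\in[-1,1]$ and smooth in $(J,m,m')$ for $m,m'\in(-1,1)$. At $J=0$ we have $\partial I_J/\partial J=-mm'$. For $J>0$ we have $\partial^2I_J/\partial m\,\partial m'<0$ \cite[Theorem 10]{WJ13}.

\begin{lemma}\label{lem:tree}
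For an unbiased model on a tree with $\nu$ vertices, let $\Ft(y)$ be the Bethe free energy at means $y$, less its minimum. Then $\Ft(0)=0$ and $\Ft(y)\ge y_i^2/2$ for every $i$. On the open cube all eigenvalues of its Hessian are at least $1/\nu$. The inverse Hessian at $0$ has entries $\Sigma_{ij}=\prod_e\tanh J_e$, with the product taken over the path from $i$ to $j$.
\end{lemma}
\begin{proof}
Let $\pi$ be the true distribution, which has zero means and covariance $\Sigma$. The Bethe entropy is exact on trees \cite[\S4.1]{WaiJor08}, so $\Ft(y)$ is the least KL divergence to $\pi$ from a distribution with means $y$. Pinsker's inequality gives the lower bound. Further, $\Ft$ is the Legendre transform of $u\mapsto\log\mathbb E_\pi e^{u\cdot\sigma}$. Its Hessian is thus the inverse of a covariance matrix of $\nu$ spins. That matrix has trace at most $\nu$, and equals $\Sigma$ at $y=0$.
\end{proof}

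\subsection{Submodularity}

Write $a_+=\max(a,0)$ and $x^S=\prod_{u\in S}x_u$. Call a multilinear polynomial $Y(x)=\sum_SY_Sx^S$ in binary variables \emph{dominated} if for every pair $u\ne v$,
\begin{equation}\label{eq:dom}
Y_{\{u,v\}}+\sum_{S\supsetneq\{u,v\}}(Y_S)_+\le0 .
\end{equation}
Such polynomials can be expressed using associative edges alone, as in \cite{BM85,FD05,Ish11}.

\begin{lemma}\label{lem:rep}
Let $Y$ be dominated and of bounded degree. Take spins $s_u=2x_u-1$ and two reference spins $s_\oplus=1$, $s_\ominus=-1$. There are polynomially many auxiliary spins, a constant $E_0$ and strengths $K_{uv}\ge0$ between pairs of spins such that
$$Y(x)=\min_{\text{\rm auxiliary spins}}\Big(E_0-\sum_{u,v}K_{uv}s_us_v\Big),\qquad \sum_{u,v}K_{uv}=O\Big(\sum_{S\ne\emptyset}|Y_S|\Big).$$
The numbers $E_0$ and $K_{uv}$ can be approximated in polynomial time from approximations to the $Y_S$.
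\end{lemma}
\begin{proof}
Let $|S|=j\ge3$ and $X=\sum_{u\in S}x_u$. Since $\binom X2=\sum_{a=1}^{j-1}(X-a)_+$,
$$x^S=\sum_{\{u,v\}\subset S}x_ux_v-\sum_{a=1}^{j-2}(X-a)_+,\qquad -x^S=-(X-j+1)_+ .$$
Write $Y_Sx^S$ as $(Y_S)_+$ times the first expression plus $(-Y_S)_+$ times the second. Replace each $-(X-a)_+$ by $\min_{z\in\{0,1\}}z(a-X)$, using a new variable $z$ each time. By \eqref{eq:dom}, all pair coefficients of the resulting quadratic are at most $0$, and this remains so after changing to spins. Finally write each linear term $-as_u$ as $-a_+s_us_\oplus-(-a)_+s_us_\ominus$. Only sums, bounded multiples and positive parts were used, which gives the remaining claims.
\end{proof}

\section{Switches \& bounds on the optimum}\label{sec:switch}

In this section we build discrete variables from edges of bounded strength. We then show that minimizing $F$ amounts to minimizing over these variables, up to an exponentially small error.

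\subsection{Two phases on a cubic graph}

On a cubic graph with all couplings $1$, the free energy \eqref{eq:F} is a constant plus the sum over edges of
$$g(m,m')=I_1(m,m')+\tfrac13\big(h(m)+h(m')\big)-g_0 ,$$
where $g_0$ is chosen so that $\min g=0$. The next lemma is essentially the classical calculation for the Bethe lattice \cite[Chapter 4]{Bax82}. Subscripts $1,2$ on $g$ denote partial derivatives.

\begin{lemma}\label{lem:g}
The only zeros of $g$ are $\pm(m_*,m_*)$, where $0.99<m_*<1$. At these points $g_{11}=g_{22}>-g_{12}>0$.
\end{lemma}
\begin{proof}
Since $g$ is symmetric and $g_{12}<0$, we have $g(m,m)+g(m',m')<2g(m,m')$ whenever $m\ne m'$. Hence all minima lie on the diagonal. Parameterize the diagonal by $z=e^{2u}$, where $u$ is the common field, and put $\omega=e^{-2}$. Then
$$\frac{1+m}{1-m}=\frac{z(z+\omega)}{1+\omega z},\qquad
\frac{d}{dm}\,g(m,m)=2u-\frac23\log\frac{1+m}{1-m}=\frac13\log\frac{z(1+\omega z)^2}{(z+\omega)^2}.$$
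In the last fraction, the numerator minus the denominator is $(z-1)\big(\omega^2z^2-(1-2\omega-\omega^2)z+\omega^2\big)$. This has three simple roots $1/z_*<1<z_*$, where $z_*+1/z_*=e^4-2e^2-1$, so $z_*>38$. The derivative has signs $-,+,-,+$, so the minima are at $z_*^{\pm1}$, which give opposite means $\pm m_*$ and equal values. We have $(1+m_*)/(1-m_*)=z_*^{3/2}>199$. As the root is simple, $2(g_{11}+g_{12})>0$ there.
\end{proof}

By continuity we may fix constants $0<\zeta<(1-m_*)/2$ and $0<\kappa<1$ with the following property. On the square of points within $\zeta$ of $(m_*,m_*)$ in each coordinate, the Hessian of $g$ is uniformly positive definite and
\begin{equation}\label{eq:kappa}
\sup|g_{12}|\le\kappa\inf g_{11}.
\end{equation}

\subsection{Composite models}

Fix an integer $L\ge2$. A \emph{switch} is a circular ladder, that is, two cycles of equal length with corresponding vertices joined by rungs. All its couplings are $1$, and its number of rungs is a positive multiple of $2L$. Every $2L$th rung is a \emph{wall}. The $2L-1$ rungs between consecutive walls form a \emph{cell}, and one vertex of the middle rung of each cell is its \emph{terminal}.

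A \emph{composite model} is an unbiased model made of disjoint switches, disjoint trees with degrees at most $3$ and couplings $\pm1$, and \emph{weak edges} with small positive couplings. A weak edge is either a \emph{link}, joining terminals of two different switches, or a \emph{port}, joining a terminal to a leaf of a tree. Each terminal meets exactly one weak edge and each leaf at most one, so all degrees are at most $4$. We give each switch as many cells as it has weak edges. Up to an explicit constant, the Bethe free energy is
\begin{equation}\label{eq:Ft}
\widetilde F=\sum_{\text{switch edges}}g+\sum_{\text{trees}}\Ft+\sum_{\text{weak edges }e}I_{w_e}.
\end{equation}

For means $m$ on one cell, let $\Fc(m)$ be the sum of $g$ over the edges that meet the cell, with wall vertices held at $m_*$. Write $m_\circ$ for the mean at the terminal. For a link, and for a tree with ports indexed by $u$, define
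\begin{align}
\Gamma(w)&=\min\big[\Fc(m)+\Fc(m')+I_w(m_\circ,m'_\circ)\big],\label{eq:Gamma}\\
\Psi(w)&=\min\Big[\Ft(y)+\sum_u\big(\Fc(m^u)+I_{w_u}(m^u_\circ,y_u)\big)\Big].\label{eq:Psi}
\end{align}
Here $y_u$ is the mean at the leaf of port $u$. Cell means range over $[m_*-\zeta,m_*+\zeta]$ and tree means over $[-\zeta,\zeta]$. In these definitions the couplings may have either sign.

\subsection{Bounds}

\begin{lemma}\label{lem:loc}
There is an absolute constant $\rho>0$ such that the following holds if the weak couplings sum to at most $\rho$. At every global minimum, all tree means are within $\zeta/2$ of $0$, and each switch $v$ has a sign $s_v$ such that all its means are within $\zeta/2$ of $s_vm_*$. Likewise, if $\|w\|_1\le\rho$, the minima in \eqref{eq:Gamma} and \eqref{eq:Psi} are attained only in the interior of their ranges.
\end{lemma}
\begin{proof}
By \eqref{eq:I}, the weak terms of \eqref{eq:Ft} total at most $\rho$ in magnitude. The other terms are non-negative and can vanish together, so at a minimum each is at most $2\rho$. For small $\rho$, Lemma \ref{lem:tree} then bounds the tree means. Lemma \ref{lem:g} and compactness place the means on each switch edge within $\zeta/2$ of $\pm(m_*,m_*)$. The sign is constant on a switch because it is connected. The same argument applies to \eqref{eq:Gamma} and \eqref{eq:Psi}.
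\end{proof}

For a port $u$, we write $s_u$ for the sign of the switch to which it is attached.

\begin{theorem}\label{thm:dec}
Suppose the weak couplings of a composite model sum to at most $\rho$, and let
$$G(s)=\sum_{\text{\rm links }(u,v)}\Gamma(s_us_vw_{uv})+\sum_{\text{\rm trees}}\Psi\big((s_uw_u)_u\big).$$
Then $0\le\min_sG(s)-\min\widetilde F\le O(n\kappa^L)$.
\end{theorem}
\begin{proof}
Given $s$, hold the walls of each switch $v$ at $s_vm_*$, restrict its other means to within $\zeta$ of $s_vm_*$, and restrict tree means to $[-\zeta,\zeta]$. The minimization separates into one problem for each link and one for each tree. Flipping the switches with $s_v=-1$ and using \eqref{eq:I} shows that its value is $G(s)$. This gives the left inequality.

Now take a global minimum, with signs $s$ from Lemma \ref{lem:loc}. On switch $v$ put $e_i=s_vm_i-m_*$. If $i$ is not a terminal, stationarity gives $\sum_{j\in\N(i)}g_1(m_*+e_i,m_*+e_j)=0$. Since $g_1(m_*,m_*)=0$, the mean value theorem and \eqref{eq:kappa} yield
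$$|e_i|\le\kappa\max_{j\in\N(i)}|e_j| .$$
By induction, $|e_i|\le\kappa^d$ if $i$ is at distance at least $d$ along the switch from all its terminals. For wall vertices we may take $d=L$. The gradient of $g$ is bounded near its zeros, so moving all walls to $s_vm_*$ changes $\widetilde F$ by $O(n\kappa^L)$. The new point has value at least $G(s)$.
\end{proof}

\begin{lemma}[Strength of a link]\label{lem:link}
Let $K(w)=\frac12(\Gamma(-w)-\Gamma(w))$, so that $\Gamma(sw)=\frac12(\Gamma(w)+\Gamma(-w))-sK(w)$ for $s=\pm1$. Then $K$ is $1$-Lipschitz, $K(0)=0$, and $K(w)\ge w/2$ for $w\ge0$.
\end{lemma}
\begin{proof}
The Lipschitz bound follows from \eqref{eq:I}. Taking $\mu$ to be a product distribution gives $\Gamma(w)\le I_w(m_*,m_*)\le-wm_*^2\le-w/2$. Since $\sigma\sigma'\ge\sigma+\sigma'-1$, we have $I_{-w}(m,m')\ge w(m+m'-1)$. Cell means exceed $0.98$ and $\Fc\ge0$, so $\Gamma(-w)\ge w/2$.
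\end{proof}

\section{Higher derivatives \& an encoding by digits}\label{sec:code}

We next study the function $\Psi$ of a tree that contains one repulsive edge. The aim is to show that adding a dominated polynomial turns it, up to a very small error, into a penalty which forces two numbers to be complementary.

\subsection{Derivatives for each tree}

\begin{lemma}\label{lem:der}
Fix $p\ge2$ and let $\nu$ be the number of variables in \eqref{eq:Psi}. There is $Q=\nu^{O(1)}$, with exponent depending only on $p$, such that on $\|w\|_1<1/Q$ the function $\Psi$ is smooth and even, and its partial derivatives of orders $1$ to $p+1$ are at most $Q$ in magnitude. For ports $u\ne v$,
$$\Psi_{uv}(0):=\frac{\partial^2\Psi}{\partial w_u\partial w_v}(0)=-m_*^2\,\Sigma_{uv}.$$
On this domain $\Psi$ can be computed to any number of bits in time polynomial in $\nu$ and that number. The same holds for $\Gamma$ on a fixed neighborhood of $0$.
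\end{lemma}
\begin{proof}
Evenness follows by replacing $y$ with $-y$. Let $P$ be the objective in \eqref{eq:Psi}, and let $\nabla P$ and $H$ be its gradient and Hessian with respect to the means. Each variable occurs in boundedly many terms, all smooth on fixed compact sets. Hence for $\|w\|_\infty\le1$, each partial derivative of $P$ of fixed positive order is $O(1)$.

At $w=0$ the eigenvalues of $H$ are $\Omega(1/\nu)$ throughout the allowed range, by Lemma \ref{lem:tree} and the choice of $\zeta$. The ports are disjoint and $I_0=0$, so they perturb $H$ by $O(\|w\|_\infty)$ in operator norm. The eigenvalue bound therefore persists for $\|w\|_1<1/Q$ when $Q$ is large enough. The minimizer is then unique, and it is interior by Lemma \ref{lem:loc}. By the implicit function theorem it is smooth in $w$, with derivative $-H^{-1}\nabla P_u$ in $w_u$, where $P_u=\partial P/\partial w_u$. Thus
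$$\Psi_u=P_u,\qquad \Psi_{uv}=P_{uv}-(\nabla P_u)^TH^{-1}\nabla P_v .$$
Continue differentiating, using $\partial H^{-1}=-H^{-1}(\partial H)H^{-1}$. Each derivative of order at most $p+1$ is a sum of $\nu^{O(1)}$ products of $O(1)$ factors. Each factor is a partial derivative of $P$ or an entry of $H^{-1}$, and the latter are $O(\nu)$. This proves the bound.

At $w=0$ we have $P_u=-m^u_\circ y_u$, whose gradient at the minimizer is $-m_*$ times the unit vector for $y_u$. Also $P_{uv}=0$ for $u\ne v$, and $H$ is block diagonal with tree block $\Sigma^{-1}$. This gives the formula.

Finally, \eqref{eq:Psi}, and \eqref{eq:Gamma} for small $w$, are smooth strongly convex problems on boxes with polynomial condition number. Projected gradient descent solves them in the stated time.
\end{proof}

\subsection{A tree with one repulsive edge}\label{sec:tree}

Let $B=2^b\ge2$ be the base and $D\ge1$ the number of digits, and put $D'=\lceil\log_2D\rceil$. Take two complete binary trees of depth $D'+b$ with couplings $1$, called the left and right \emph{sides}. Join their roots by an edge of coupling $-1$.

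On each side, assign $D$ of the $2^{D'}$ subtrees with $B$ leaves to the digits $i=1,\dots,D$. In the subtree for digit $i$, give $B-1$ of the leaves a \emph{digit port} of coupling
$$c_i=rR^{1-i},\qquad\text{where } R=20DB$$
and $r>0$ will be chosen later. Each of these $N=2D(B-1)$ ports leads to its own switch. On each side, the spare leaf of digit $1$ receives a \emph{reference port} of coupling $c_0$. The left one leads to a switch $\oplus$ and the right one to a switch $\ominus$.

Let $\tau=\tanh1$ and $\chi=m_*^2\tau^{2(D'+b)+1}$. Since $\tau^2>\frac12$, we have $1/(4DB)\le\chi\le1$ and $\tau^{-2D'}\le2D$. Leaves of different digits on one side are at distance at least $2b+2$. Hence Lemmas \ref{lem:tree} and \ref{lem:der} give
\begin{equation}\label{eq:three}
\Psi_{uv}(0)\;\begin{cases}=\chi&\text{if $u,v$ are on opposite sides,}\\
\ge-2D\chi&\text{if $u,v$ belong to different digits,}\\
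\ge-1&\text{always.}\end{cases}
\end{equation}
For the rest of this section assume
\begin{equation}\label{eq:small}
Nr\le c_0\le\chi/(16Q).
\end{equation}
Describe the digit switches by $x_u=(1+s_u)/2$, list the reference ports first, and put
$$\Phi(x)=\Psi\big(c_0,-c_0,(s_uw_u)_u\big)=\sum_S\phi_Sx^S,\qquad \Phi_p(x)=\sum_{|S|\le p}\phi_Sx^S .$$

\begin{lemma}\label{lem:exp}
For all $x$ and all digit ports $u\ne v$:
\begin{enumerate}
\item[(a)] $|\Phi(x)-\Phi_p(x)|\le Q(2Nr)^{p+1}$;
\item[(b)] $|\phi_S|\le6Qc_0r$ for $1\le|S|\le p$;
\item[(c)] $|\phi_{\{u,v\}}-4w_uw_v\Psi_{uv}(0)|\le\chi w_uw_v$ and $\sum_{S\supsetneq\{u,v\},\,|S|\le p}|\phi_S|\le\chi w_uw_v$;
\item[(d)] $\Psi\big(c_0,c_0,(s_uw_u)_u\big)-\Phi(x)\ge\frac32\chi c_0^2-6QNc_0r$.
\end{enumerate}
\end{lemma}
\begin{proof}
All arguments of $\Psi$ below have $1$-norm at most $3c_0<1/Q$. By evenness $\nabla\Psi(0)=0$. Hence first derivatives are at most $3Qc_0$ in magnitude, and second derivatives are within $3Qc_0\le\chi/4$ of their values at $0$.

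Let $\Delta_S$ denote the iterated difference in the variables of $S$, so that $\phi_S=\Delta_S\Phi(0)$. Any value of $\Delta_S\Phi$ is an integral of the mixed derivative $\partial_S\Psi$ over $\prod_{u\in S}[-w_u,w_u]$. For $1\le|S|\le p+1$ its magnitude is therefore at most $Q\prod_{u\in S}2w_u$. This gives (b) for $|S|\ge2$. The bounds on first and second derivatives give (b) for $|S|=1$ and the first part of (c). The sum in (c) is at most
$$4Qw_uw_v\sum_{j\ge1}(2Nr)^j\le16QNr\,w_uw_v\le\chi w_uw_v .$$

For (a), order the ports and identify $x$ with its support $X$. Telescoping gives $\Phi(X)=\Phi(\emptyset)+\sum_{u\in X}\Delta_u\Phi(X_{<u})$, where $X_{<u}$ is the part of $X$ before $u$. Applying the same identity to each summand repeatedly,
$$\Phi(X)-\Phi_p(X)=\sum_{S\subseteq X,\,|S|=p+1}\Delta_S\Phi(X_{<\min S}).$$
There are at most $N^{p+1}$ terms, each of magnitude at most $Q(2r)^{p+1}$.

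For (d), evenness shows that $\Psi(c_0,c_0,0)-\Psi(c_0,-c_0,0)$ is half the integral over $[-c_0,c_0]^2$ of the mixed derivative in the two reference ports. By \eqref{eq:three}, that derivative is at least $\frac34\chi$. Restoring the digit ports changes each of the two values by at most $3Qc_0Nr$.
\end{proof}

\subsection{Submodularity of the correction}

For digit $i$, name the left variables $x_{i,1},\dots,x_{i,B-1}$ and the right variables $x'_{i,1},\dots,x'_{i,B-1}$. Call $x$ \emph{valid} if there are digit values $a_i\in\{0,\dots,B-1\}$ such that
$$x_{i,a}=\mathbf 1[a\le a_i],\qquad x'_{i,a}=\mathbf 1[a\le B-1-a_i]\qquad\text{for all } i,a.$$
Equivalently, all of the following vanish:
$$d_i=\sum_a(x_{i,a}+x'_{i,a})-(B-1),\qquad V=\sum_i\sum_{a<a'}\big[(1-x_{i,a})x_{i,a'}+(1-x'_{i,a})x'_{i,a'}\big].$$
Our penalty is
\begin{equation}\label{eq:T}
T(x)=\chi\Big(\sum_{i=1}^Dc_i^2d_i^2-10D\sum_{1\le i<j\le D}c_ic_jd_id_j\Big)+8r^2V .
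\end{equation}
The squares need repulsion between the two sides, which the repulsive edge supplies. The cross terms absorb the attraction that the tree creates between different digits. They do no harm because they vanish to second order at valid points.

\begin{lemma}\label{lem:gap}
$T(x)=0$ if $x$ is valid, and otherwise $T(x)\ge\gamma:=\chi c_D^2/2$.
\end{lemma}
\begin{proof}
The first claim is immediate. Put $\hat d_i=c_i|d_i|$ and note that $|d_i|\le B-1$. If $d_i\ne0$ then $\hat d_i\ge c_i$, so
$$\sum_{j>i}\hat d_j\le c_i\frac{B-1}{R-1}\le\frac{\hat d_i}{20D}.$$
The bracket in \eqref{eq:T} is thus at least $\sum_i\hat d_i\big(\hat d_i-10D\sum_{j>i}\hat d_j\big)\ge\frac12\sum_i\hat d_i^{\,2}$. If some $d_i\ne0$, this is at least $c_D^2/2$. If $V\ne0$, then $T\ge8r^2\ge\gamma$.
\end{proof}

\begin{theorem}\label{thm:dom}
The multilinear polynomial $T-\Phi_p$ is dominated.
\end{theorem}
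\begin{proof}
Since $T$ is quadratic, Lemma \ref{lem:exp}(c) bounds the left side of \eqref{eq:dom} by
$$T_{\{u,v\}}+w_uw_v\big(2\chi-4\Psi_{uv}(0)\big).$$
We apply \eqref{eq:three} in three cases. If $u,v$ belong to digit $i$ and lie on opposite sides, the bound is $(2\chi+2\chi-4\chi)c_i^2=0$. If they belong to digits $i\ne j$, it is at most $(-10D+2+8D)\chi c_ic_j\le0$. If they belong to digit $i$ and lie on the same side, it is at most $(2\chi+2\chi+4)c_i^2-8r^2\le0$.
\end{proof}

\section{Approximating the Global Optimum with $k$ Repulsive Edges}

We first record what the mesh method achieves. We then combine Sections \ref{sec:switch} and \ref{sec:code} to show that its exponent grows at the best possible rate.

\subsection{Upper bound}

\begin{theorem}\label{thm:up}
For $k\ge1$ and a model in $\cm_k$, a point $q$ with $F(q)\le\min F+\epsilon$ can be found, after polynomial time preprocessing, in time $(Ck/\epsilon)^{k/2}(n^2/\epsilon)^{1+o(1)}$. The constant $C$ depends only on $\Delta$ and $W^*$.
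\end{theorem}
\begin{proof}
The minimum is attained at a stationary point, and all stationary points lie in the box $|\log\frac{q_i}{1-q_i}|\le(\Delta+1)W^*$ (see \cite[Theorem 4]{WJ13} and \cite[\S3]{WJ14}). On this box the Hessian has bounded entries, with at most $\Delta+1$ non-zero in each row, so its eigenvalues are at most a constant $\Lambda$.

Choose at most $k$ variables that meet all repulsive edges. Give these a mesh of spacing $\sqrt{\epsilon/(2\Lambda k)}$, and give the others spacing $\sqrt{\epsilon/(2\Lambda n)}$. Some mesh point is within squared distance $\epsilon/\Lambda$ of the minimizer, so by Taylor's theorem it is within $\epsilon/2$ of optimal.

Enumerate the $(Ck/\epsilon)^{k/2}$ settings of the chosen variables. Each leaves a submodular multi-label problem \cite[Theorem 12]{WJ13}, which is a minimum cut problem with $O(n^2/\epsilon)$ arcs \cite{SF06}. Round the capacities so that no finite cut changes by more than $\epsilon/8$. After scaling, they are polynomially bounded integers. For such capacities, a minimum cut can be found deterministically in time almost linear in the number of arcs \cite{BCK23}. Evaluate $F$ to within $\epsilon/8$ at each resulting point and return the best.
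\end{proof}

\subsection{Reduction from satisfiability}

\begin{theorem}\label{thm:red}
Fix integers $k\ge1$, $\ell\ge3$ and a rational $\delta>0$. There is a polynomial time algorithm which takes an $\ell$-CNF formula on $M$ variables, with $M$ sufficiently large, and returns a rational $F_0$ and an unbiased model. The model has maximum degree $4$, all $|W_{ij}|\le4$ and exactly $k$ repulsive edges. With $\epsilon=2^{-\lceil(2+\delta)M/k\rceil}$,
$$\min F\le F_0-2\epsilon\ \text{ if the formula is satisfiable},\qquad \min F\ge F_0+2\epsilon\ \text{ otherwise}.$$
\end{theorem}
\begin{proof}
After removing duplicates, we may assume that the formula has $M'$ clauses, where $1\le M'\le M^{O(1)}$.

\emph{Parameters.} Choose an integer $\beta\ge2$ with $2(1+2/\beta)^2<2+\delta$, and set
$$p=\beta+1,\qquad b=\lceil\beta\log_2M\rceil,\qquad D=\lceil M/(kb)\rceil,\qquad L=M^2 .$$
Then $B$, $N$, $Q$ and $1/\chi$ are all $M^{O(1)}$. Let $t$ be the least integer with $2^{\beta t}\ge R^{2D}$, and put
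$$c_0=M^{-A}2^{-t},\qquad r=M^{-A}c_0,\qquad \eta=\frac{\gamma}{M'B^\ell}\ge M^{-O(1)}r^2R^{-2D},$$
where $A$ is a sufficiently large integer constant. Exponents written $O(1)$ in this proof do not depend on $A$. For large $A$, condition \eqref{eq:small} holds. Since $r^\beta\le M^{-2A}R^{-2D}$, for large $A$ we also have
\begin{equation}\label{eq:trunc}
kQ(2Nr)^{p+1}\le M^{O(1)-2A}\,r^2R^{-2D}\le\eta/10 .
\end{equation}
For $M\ge20$ we have $20D\le M^2$, so $\log_2R\le(1+2/\beta)b$ and $D\log_2R\le(1+2/\beta)(M/k+b)$. Hence for large $M$,
\begin{equation}\label{eq:eta}
\eta\ge M^{-O(1)-4A}R^{-2D(1+2/\beta)}\ge M^{-O(1)-4A}\,2^{-2(1+2/\beta)^2M/k}\ge10\epsilon .
\end{equation}

\emph{The formula.} Take $k$ copies of the tree of Section \ref{sec:tree}. They share the switches $\oplus,\ominus$ and have separate digit switches $x^{(1)},\dots,x^{(k)}$. Their $kD$ digits hold $kDb\ge M$ bits, and we assign a different bit to each variable of the formula.

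With the convention $x_{i,0}=x'_{i,0}=1$, on valid configurations the product $x_{i,a}x'_{i,B-1-a}$ indicates that digit $i$ has value $a$. A clause depends on at most $\ell$ digits. For each clause, and each tuple of values of its digits that satisfies it, form the product of the corresponding indicators. Let $U$ be the sum of all these monomials. Then $0\le U\le M'B^\ell$ everywhere, and on valid configurations $U$ counts the satisfied clauses.

By Lemma \ref{lem:gap}, the function $\sum_jT(x^{(j)})-\eta U$ equals $-\eta U$ if all $x^{(j)}$ are valid. Otherwise it is at least $\gamma-\eta M'B^\ell=0$. Therefore
\begin{equation}\label{eq:sat}
\min_x\Big(\sum_jT(x^{(j)})-\eta U\Big)\;\begin{cases}=-\eta M'&\text{if the formula is satisfiable,}\\ \ge-\eta(M'-1)&\text{otherwise.}\end{cases}
\end{equation}

\emph{The target energy.} Let $Y=\sum_j(T-\Phi_p)(x^{(j)})-\eta U$. This has bounded degree. It is dominated by Theorem \ref{thm:dom}, since subtracting $\eta U$ only lowers coefficients. Apply Lemma \ref{lem:rep} and create a switch for each auxiliary spin. Lemma \ref{lem:exp}(b), \eqref{eq:T} and $\gamma\le r^2\le c_0r$ give
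$$\sum K_{uv}\le M^{O(1)}c_0r .$$
Now let all signs vary, including $s_\oplus$ and $s_\ominus$, and define
$$G^*(s)=E_0-\sum K_{uv}s_us_v+\sum_{\text{trees}}\Psi\big((s_uw_u)_u\big).$$
This function is even, so we may take $s_\oplus=1$. If also $s_\ominus=1$, then by Lemma \ref{lem:exp}(d), flipping $s_\ominus$ lowers $G^*$ by at least
$$k\big(\tfrac32\chi c_0^2-6QNc_0r\big)-2\sum K_{uv}\ge c_0^2\big(\chi-M^{O(1)-A}\big)>0 .$$
Hence $s_\ominus=-1$ at the minimum. With these reference signs, minimizing over the auxiliary spins leaves $Y+\sum_j\Phi(x^{(j)})$. By Lemma \ref{lem:exp}(a) and \eqref{eq:trunc}, $\min G^*$ is within $\eta/10$ of the minimum in \eqref{eq:sat}.

\emph{The links.} Each $\phi_S$ with $|S|\le p$ is a signed sum of at most $2^p$ values of $\Psi$. By Lemmas \ref{lem:rep} and \ref{lem:der}, we can thus compute $E_0$ and every $K_{uv}$ to polynomially many bits in polynomial time. For each term $K_{uv}$, Lemma \ref{lem:link} and bisection give a rational $w_{uv}$ with
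$$0<w_{uv}\le2K_{uv}+O(2^{-M^2}),\qquad |K(w_{uv})-K_{uv}|=O(2^{-M^2}).$$
Join switches $u$ and $v$ by a link with this coupling. This completes a composite model of polynomial size whose only repulsive edges join the roots within the $k$ trees. Its weak couplings sum to at most $3kc_0+2\sum K_{uv}+M^{O(1)}2^{-M^2}\le\rho$.

By Theorem \ref{thm:dec} and Lemma \ref{lem:link},
$$|\min F-F_1-\min G^*|\le M^{O(1)}\big(\kappa^{M^2}+2^{-M^2}\big)\le\eta/10,$$
where the last step uses \eqref{eq:eta}. Here $F_1$ is the constant $F-\widetilde F$, plus $\frac12(\Gamma(w_{uv})+\Gamma(-w_{uv}))$ for each link, minus $E_0$. It too can be computed to polynomially many bits.

Let $F_0$ be a rational within $\eta/10$ of $F_1-\eta(M'-\frac12)$. The three errors total at most $3\eta/10$. By \eqref{eq:sat}, $\min F$ is at most $F_0-\eta/5$ if the formula is satisfiable and at least $F_0+\eta/5$ otherwise. Finally, $\eta/5\ge2\epsilon$ by \eqref{eq:eta}.
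\end{proof}

\subsection{Complexity bounds}

\begin{theorem}\label{thm:main}
For every $k\ge1$,
$$\lambda_\infty\,\frac k2\;\le\;\alpha_k\;\le\;\frac k2+1 .$$
In particular, $\alpha_k\ge k/2$ under SETH, and $\alpha_k=\Theta(k)$ under ETH. The lower bound holds already for unbiased models with maximum degree $4$ and $|W_{ij}|\le4$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:up}. The models of Theorem \ref{thm:red} have $|\theta_i|\le8$, so they lie in $\cm_k$. Given an algorithm with exponent $\alpha$, run it on such a model and compare its output with $F_0$. This decides $\ell$-SAT in time $2^{\alpha(2+\delta)M/k}$ times a polynomial. Thus $\lambda_\ell\le\alpha(2+\delta)/k$ for all $\ell$ and all rational $\delta>0$.
\end{proof}

\begin{theorem}\label{thm:nofptas}
Assume ETH and let $k(n)$ be non-decreasing. Consider the models on $n$ variables that belong to $\cm_{k(n)}$. Their Bethe optimum can be approximated to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$ if and only if $k(n)$ is bounded.
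\end{theorem}
\begin{proof}
If $k(n)$ is bounded, use Theorem \ref{thm:up}. Otherwise, suppose an algorithm has exponent $\alpha$, and fix any $k$. The models of Theorem \ref{thm:red} have $n\ge M$, so for large $M$ they have at most $k(n)$ repulsive edges. Taking $\ell=3$ and $\delta=1$ gives $\lambda_3\le3\alpha/k$. As $k$ was arbitrary, $\lambda_3=0$.
\end{proof}

\section{Conclusion \& Extensions}

Assuming SETH, the exponent of $1/\epsilon$ for the global Bethe optimum with $k$ repulsive edges is $k/2$, up to an additive term of at most $1$. The rate of $\frac12$ per edge comes from the second order Taylor bound of \cite{WJ13}, and no use of higher derivatives, adaptive meshes or tighter Bethe boxes can lower it in the worst case.

In our instances $\epsilon$ is very small relative to the size of the model, but this is not essential. Attaching an unbiased path at one vertex changes $\min F$ by a known constant, so we may pad a model until $n\ge\epsilon^{-1/c}$. An algorithm of degree $C$ in the input length and exponent $\alpha$ which works only for $\epsilon\ge n^{-c}$ must therefore still satisfy $\alpha+C/c\ge\lambda_\infty k/2$.

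The growth with $k$ is particular to the Bethe objective. On our models MAP inference takes $2^k$ graph cuts. The true partition function is that of the ferromagnet obtained by deleting the repulsive edges, multiplied by the expectation under that ferromagnet of a variable with values in $[e^{-k},e^k]$. By \cite{JS93,RW99}, its logarithm can be estimated by a randomized algorithm with exponent $2$, for every fixed $k$.

We have not closed the gap between $k/2$ and $k/2+1$. It is the cost of one associative subproblem, about which our lower bound says nothing. Our models also use weak couplings specified to many bits, and it would be interesting to obtain the same exponent with weights drawn from a fixed finite set.

\end{document}
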